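\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\var}{\operatorname{var}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ver}{\operatorname{Ver}}
\newcommand{\FI}{\mathcal{I}}
\newcommand{\St}{\mathcal{S}}

\begin{document}
\title{Score matching is an optimal polynomial-time estimator for the multivariate von Mises distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Score matching avoids the normalizing constant of a directional model at some cost in efficiency. We find the worst-case cost for the multivariate von Mises sine model and show that it cannot be avoided. Suppose there are $k$ angles, and the parameters acting on any one angle have total size at most $B$. As $k$ and then $B$ become large, the worst-case efficiency of score matching is $\{2+o(1)\}/(kB^2)$. If one-way permutations exist, no polynomial-time estimator improves on this, even in the constant 2, at polynomial sample sizes for which maximum likelihood is fully efficient. The unavoidable loss is of order $k$ for every $B>2$, whereas for $B<2$ score matching loses only a bounded factor. The main tool is a Cram\'er--Rao type bound for polynomial-time estimators.
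\end{abstract}

Some key words: Computational complexity, Cram\'er--Rao bound, efficiency, normalizing constant, sine model, torus.

\section{Introduction}

The score matching estimator of \citet{Hyv05} was developed for directional data by \citet{MKL16}, and is now used to fit models with many angles \citep{Klein20}. In an exponential family it solves a linear system in which the normalizing constant plays no part. \citet{MKL16} found its asymptotic efficiency on the circle to be about 78\% at worst. They suggested that the efficiency will often be near one, especially under high concentration. Two questions arise. How much can be lost when there are many angles? Is the loss a defect of score matching, or is it shared by every estimator that can be computed?

On the first question, \citet{KHR23} showed that the efficiency is governed by a Poincar\'e constant and can be poor for multimodal densities. For polynomial families on Euclidean space, \citet{Pab23} bounded the asymptotic variance by a polynomial in the dimension, and \citet{Sme26} gave finite-sample bounds. \citet{NY26} characterized exact efficiency. On the second question, it is NP-hard to evaluate the likelihood \citep{Pab23} or to recover parameters from the sufficient statistics alone \citep{BGS14,Mon15}. These results do not restrict an estimator that uses the whole sample in some other way. \citet{RV26} do allow access to samples, and prove a cryptographic hardness result for Ising models, but their task is to generate new observations.

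Here both questions are answered for the sine model on the torus. We prove an upper bound for the variance of score matching and a lower bound for all polynomial-time estimators. The bounds have the same order in the dimension, and under high concentration they have the same constant.

\section{Background on the sine model and on computation}
\label{sec:back}

Let $\phi=(\phi_1,\ldots,\phi_k)$ be a vector of angles, and put $c_r=\cos\phi_r$, $s_r=\sin\phi_r$. The centred sine model \citep{Singh02,Mardia08} has density proportional to $e^U$, where
\[
U(\phi)=\pi^Tt(\phi)=\sum_r\kappa_rc_r+\sum_{r<j}\lambda_{rj}s_rs_j .
\]
There are $m=k(k+1)/2$ parameters, and the Fisher information is $\FI=\cov(t)$. With $\lambda_{jr}=\lambda_{rj}$, the \emph{width} of $\pi$ is $\max_r(|\kappa_r|+\sum_{j\ne r}|\lambda_{rj}|)$.

For a vector field $X$ on the torus write $\St X=-\operatorname{div}X-X^T\nabla U$. Integration by parts gives the standard identities
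\begin{equation}\label{eq:ibp}
E(g\,\St X)=E(X^T\nabla g),\qquad
E(\St X)^2=E\Big(\sum_{r,j}\partial_rX_j\,\partial_jX_r-X^T\nabla^2U\,X\Big),
\end{equation}
which extend from smooth to Lipschitz $X$ by approximation. Let $W_n$ and $d_n$ be the sample averages of $(\nabla t_\ell^T\nabla t_{\ell'})$ and $(-\Delta t_\ell)$, and let $W=E(W_n)$. The score matching estimator is $W_n^{-1}d_n$. Its error is $W_n^{-1}$ times the sample average of the vector $\St\nabla t=(\St\nabla t_\ell)$, so its asymptotic covariance matrix is
\[
\Omega=W^{-1}VW^{-1},\qquad V=\cov(\St\nabla t)
\]
\citep{FL15}. To make mean squared errors finite, we truncate each coordinate of the score matching and maximum likelihood estimators to $[-k,k]$, and set an estimator to zero when it does not exist.

For an estimator $\hat\pi$ based on $n$ independent observations, define the \emph{worst-case efficiency} $e_k(\hat\pi,B)$ as the largest $e$ such that
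\[
e\,n\,E_\pi\{(\hat\pi-\pi)(\hat\pi-\pi)^T\}\le\FI(\pi)^{-1}
\quad\text{for all $\pi$ of width at most $B$.}
\]
Matrices are compared in the positive semi-definite order.

A \emph{circuit} means a sequence of randomized Boolean circuits of polynomial size, and a \emph{polynomial-time estimator} is one computed by a circuit. This includes every polynomial-time algorithm. Real numbers are carried to polynomially many digits, and the exponentially small rounding errors are ignored. A quantity is \emph{negligible} if it tends to zero faster than every inverse power of the size parameter.

A \emph{test} is a circuit with output in $[0,1]$. Two random objects are \emph{indistinguishable} if, for every test, the expected outputs differ negligibly. A test may use an auxiliary random input from any distribution, provided it is independent of the objects being compared, since its best value can be built into the circuit. Similarly, the worst value of any index can be built in, so statements of indistinguishability are uniform over indices.

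The lower bounds use the following hypothesis.
\begin{description}
\item[Hypothesis H.] There is a deterministic circuit $\Ver(x,w)$, with $x\in\{0,1\}^l$ and $l$ a power of two, such that each $x$ has at most one \emph{witness} $w$ with $\Ver(x,w)=1$. Let $\chi(x)$ indicate that a witness exists. For uniformly distributed $x$, no circuit guesses $\chi(x)$ with probability exceeding $1/2$ by more than a negligible amount.
\end{description}
Hypothesis H holds if there is a permutation $f$ that is one-way against circuits. Take $x=(x',x'')$, and accept $w$ if $f(w)=x'$ and $w^Tx''$ is odd; the required unpredictability is the theorem of \citet{GL89}.

\section{The optimality of score matching}
\label{sec:results}

Let $A_1=I_1/I_0$ be the usual ratio of Bessel functions. It is increasing and strictly concave on $[0,\infty)$, with $A_1'(0)=1/2$ \citep{Schou78}. Hence for $\beta>2$ the equation $y=A_1(\beta y)$ has a unique positive root $y_\beta$. Put
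\[
\gamma_\beta=\beta A_1'(\beta y_\beta)\in(0,1),\qquad
\nu_\beta=\frac{\gamma_\beta}{\beta(1-\gamma_\beta)} .
\]
Since $A_1(x)\to1$ and $A_1'(x)\sim1/(2x^2)$ as $x\to\infty$, we have $y_\beta\to1$ and $\nu_\beta\sim1/(2\beta^2)$ as $\beta\to\infty$.

\begin{thm}\label{th:main}
Fix $B$, and let $n=n(k)\ge k^{20}$ be bounded by a power of $k$. The following hold as $k\to\infty$.
\begin{itemize}
\item[(a)] For maximum likelihood, $\liminf e_k\ge1$.
\item[(b)] For score matching,
\[
\liminf k\,e_k\ge\max\left\{\frac{2}{(B^{1/2}+10)^4},\ \frac1{4(B+2)^2}\right\}.
\]
If $B<2$, then $\liminf e_k\ge(2-B)/64$.
\item[(c)] If $B>2$ and Hypothesis H holds, then every polynomial-time estimator satisfies
\[
\limsup k\,e_k\le4\nu_B/y_B^2 .
\]
\end{itemize}
The bounds on $ke_k$ in (b) and (c) are both asymptotic to $2/B^2$ as $B\to\infty$.
\end{thm}

The theorem rests on two results. The first holds in every dimension and needs no assumption about unimodality or mixing.

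\begin{thm}\label{th:sme}
Let $\pi$ have width at most $B$, and put $b=B+2$.
\begin{itemize}
\item[(a)] $V\le4bW$, and the smallest eigenvalues of $W$ and $\FI$ are at least $1/(2b^3)$ and $1/(8b^4)$ respectively.
\item[(b)] $\Omega\le k\min\{(B^{1/2}+10)^4/2,\ 4b^2\}\,\FI^{-1}$.
\item[(c)] If $B<2$, then $\Omega\le64(2-B)^{-1}\FI^{-1}$.
\end{itemize}
\end{thm}

The second shows that the difficulty is already present with one unknown parameter.

\begin{thm}[Cram\'er--Rao bound for polynomial time]\label{th:cr}
Assume Hypothesis H. Fix $\beta>2$, and let $n=n(k)\ge k^2$ be bounded by a power of $k$. There are a unit vector $\xi$ and a set $\mathcal F_k$ of pairs $(\pi_0,\theta)$, with $0\le\theta\le1$, that have the following properties.
\begin{itemize}
\item[(a)] Uniformly on $\mathcal F_k$, the parameter $\pi=\pi_0+\theta\xi$ has width at most $\beta+o(1)$, and the information for $\theta$ is $\xi^T\FI(\pi)\xi\sim k^2y_\beta^4/4$.
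\item[(b)] Every polynomial-time estimator $\hat\theta$ that is given $\pi_0$ and $n$ observations satisfies
\[
\sup_{\mathcal F_k}\ nE(\hat\theta-\theta)^2\ge\frac{1-o(1)}{k\,y_\beta^2\,\nu_\beta}.
\]
\end{itemize}
\end{thm}

The densities in $\mathcal F_k$ have two phases. Almost all the information about $\theta$ lies in the relative frequency of the phases, but this frequency also depends on a count determined by $\pi_0$. If the count cannot be computed accurately, even with the help of the sample, then only the information within phases can be used. That information is the denominator in (b).

\section{Details for the torus}
\label{sec:torus}

We prove parts (a) and (b) of Theorem \ref{th:sme}; part (c) is proved in the Appendix. Replacing $\phi_r$ by its supplement changes only the sign of $c_r$, so we may assume that every $\kappa_r\ge0$.

Fix $a\neq0$ with components $a_r$ and $a_{rj}=a_{jr}$. Put $T=a^Tt$, $W_a=a^TWa$, $V_a=a^TVa$, and
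\begin{gather*}
h_r=\sum_{j\ne r}a_{rj}s_j,\qquad g_r=\partial_rT=h_rc_r-a_rs_r,\qquad \mu_r=-\partial_rg_r=a_rc_r+h_rs_r,\\
G_r=Eg_r^2,\qquad O_r=\sum_{j\ne r}E(\partial_jg_r)^2=\sum_{j\ne r}a_{rj}^2E(c_r^2c_j^2).
\end{gather*}
Then $W_a=\sum G_r$. Since $|s_rs_j|+|c_rc_j|\le1$, the absolute row sums of $\nabla^2U$, and hence its norm, are at most $B$. So (\ref{eq:ibp}) gives
\begin{equation}\label{eq:V}
V_a\le\sum_r(E\mu_r^2+O_r)+BW_a .
\end{equation}

Let $E_r$ denote expectation given all angles except $\phi_r$. The conditional law is von Mises, with concentration $\rho\le B$ and a mean direction whose cosine is nonnegative. The relation $I_0=I_2+2I_1/\rho\le(1+2/\rho)I_1$ gives $A_1(\rho)\ge\rho/(2+\rho)$. The second moment matrix of $(c_r,s_r)$ has eigenvalues $A_1(\rho)/\rho$ and $1-A_1(\rho)/\rho$, both at least $1/(2+\rho)$. Therefore
\begin{equation}\label{eq:one}
E_rc_r^2\ge1/b,\qquad \mu_r^2\le a_r^2+h_r^2\le(2+\rho)E_rg_r^2\le b\,E_rg_r^2 .
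\end{equation}
Write $c_r^\pm=\max(\pm c_r,0)$. The distance from $(c_r,s_r)$ to the mean direction is at least $c_r^-$, so $E_r(c_r^-)^2\le2\{1-A_1(\rho)\}\le4/(2+\rho)$. Hence
\begin{equation}\label{eq:neg}
E(\mu_rc_r^-)^2\le4G_r .
\end{equation}

Next we bound $O_r$. Let $\tau$ be a smooth function with $E\tau^2\le1$ and $E|\nabla\tau|^2\le1$. Put $\omega_r=(1-c_r^+)^2$ and $\zeta_r=E(\tau\omega_r\mu_r)$, and note that $0\le\omega_r\le1$ and $|\partial_r\omega_r|\le2$. For fixed $r$ and constants $\alpha,\alpha'$, consider the field
\[
X_r=-\alpha\tau\omega_r,\qquad X_j=\alpha'\partial_jg_r=\alpha'a_{rj}c_rc_j\quad(j\ne r).
\]
Then $E(X^T\nabla g_r)=\alpha\zeta_r+\alpha'O_r$ and $E|X|^2\le\alpha^2+\alpha'^2O_r$. By (\ref{eq:one}), both $\sum_ja_{rj}^2Ec_j^2$ and $\sum_ja_{rj}^2Ec_r^2$ are at most $bO_r$. The nonzero terms of the double sum in (\ref{eq:ibp}) therefore satisfy
\begin{gather*}
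E(\partial_rX_r)^2\le9\alpha^2,\qquad \sum_{j\ne r}E(\partial_jX_j)^2\le b\alpha'^2O_r,\\
2\sum_{j\ne r}E(\partial_jX_r\,\partial_rX_j)\le2|\alpha\alpha'|(bO_r)^{1/2}\le b^{1/2}(\alpha^2+\alpha'^2O_r).
\end{gather*}
With $b'=B+9+b^{1/2}$ it follows that $E(\St X)^2\le b'\alpha^2+2b'\alpha'^2O_r$. When $\alpha=0$ the bound improves to $2b\alpha'^2O_r$. Now $G_r\ge2E(g_r\St X)-E(\St X)^2$, and optimizing over $\alpha,\alpha'$ gives
\begin{equation}\label{eq:key}
\zeta_r^2+O_r/2\le b'G_r,\qquad O_r\le2bG_r .
\end{equation}

Equations (\ref{eq:V}), (\ref{eq:one}) and (\ref{eq:key}) show that $V_a\le4bW_a$. They also give $\sum a_r^2\le bW_a$ and $\sum_{r<j}a_{rj}^2\le b^2\sum O_r/2\le b^3W_a$. Since $\cov(t,\St\nabla t)=W$, we have $\FI\ge WV^{-1}W\ge W/(4b)$. This proves (a).

For (b), the Cauchy--Schwarz inequality gives $a^T\Omega^{-1}a\ge W_a^2/V_a$. So it suffices to bound
\[
Q=V_a\var(T)/W_a^2
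\]
uniformly in $a$. From $T=\sum(a_rc_r+h_rs_r/2)$ we get $\var(T)\le k\sum E(a_r^2+h_r^2)\le kbW_a$. Hence $Q\le4kb^2$.

It remains to obtain the sharp constant. If $\var(T)\le W_a$, then $Q\le4b$, which is more than enough. Otherwise $\tau=(T-ET)/\var(T)^{1/2}$ is admissible in (\ref{eq:key}). Define $x\in[0,1]$ by $\sum\zeta_r^2=xb'W_a$. Then (\ref{eq:V}) and (\ref{eq:key}) give
\[
V_a\le(4-2x)b'W_a .
\]
Since $a_r=\mu_rc_r-g_rs_r$, we have the identity
\[
T-\sum_ra_r=\frac12\sum_r\{\mu_r(1-c_r)^2+g_rs_r(2-c_r)\}.
\]
Here $0\le(1-c_r)^2-\omega_r\le3c_r^-$. Multiply by $\tau$, take expectations and use (\ref{eq:neg}), to obtain
\[
\var(T)^{1/2}\le\frac12\sum_r(\zeta_r+9G_r^{1/2})\le\frac12(kW_a)^{1/2}\{(xb')^{1/2}+9\}.
\]
Finally $x(4-2x)\le2$ and $b'^{1/2}\le B^{1/2}+3.5$, so
\[
Q\le\frac{kb'}4\{(2b')^{1/2}+18\}^2\le\frac k2(B^{1/2}+10)^4 .
\]
This proves (b).

\section{Counts that a sample does not reveal}
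\label{sec:count}

From now on the setting is that of Theorem \ref{th:cr}. Let $l$ be the largest power of two not exceeding $k^c$, where $c>0$ is a small constant chosen in Section \ref{sec:model}. Put $L=\lceil k^{3/4}\rceil$, and let $N_0$ be the power of two in $[nk^{2/5},2nk^{2/5})$.

We use the design of \citet{NW94}. A \emph{seed} $z$ is an $l\times l$ array of bits, indexed by pairs of elements of the field of order $l$. The binary digits of $i\in\{1,\ldots,2N_0\}$ define distinct polynomials over this field, of degree less than a constant $D$. Let $x_i(z)$ consist of the $l$ bits of $z$ on the graph of the $i$th polynomial. Two such graphs share fewer than $D$ points.

Say that item $i$ \emph{exists} if $\chi_i=\chi\{x_i(z)\}=1$, and let $w_i$ be its witness. Put $N(z)=\sum\chi_i$. A \emph{draw} from $z$ is a pair $(i,w_i)$ chosen uniformly among the existing items. Let $\mathcal D(N)$ be the joint law of $L$ independent seeds, each uniform subject to $N(z)=N$, together with $n$ independent draws from each.

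\begin{lem}\label{lem:count}
Let $N_0\le N\le N_0+N_0^{1/2}$. For large $k$ the law $\mathcal D(N)$ is well defined, and the expected outputs of any test under $\mathcal D(N)$ and $\mathcal D(N_0)$ differ by $O(k^{-1/40})$, uniformly in $N$.
\end{lem}

\begin{proof}
(i) Let $z$ be uniform, and fix $q\in[0,1/2]$. \emph{Open} each existing item independently with probability $q$. The \emph{view} consists of $z$ and the pairs $(i,w_i)$ of the open items. Let $\chi_i'=1$ for open items, and let the remaining $\chi_i'$ be independent Bernoulli variables with mean $\rho=(1-q)/(2-q)$. We claim that $\{\text{view},(\chi_i)\}$ and $\{\text{view},(\chi_i')\}$ are indistinguishable.

Following Nisan and Wigderson, replace $\chi_i$ by $\chi_i'$ for one $i$ at a time. At step $i$, fix the bits of $z$ outside $x_i$ and the random choices for the other items. Every other $x_j$ then depends on fewer than $D$ bits of $x_i$, so $\chi_j$ and $w_j$ can be read from tables of polynomial total size. The replacement has no effect if item $i$ is open. If it is not open, let $T_1(x_i)$ and $T_0(x_i)$ be the outputs of the test when the $i$th bit is 1 and 0. Both are computed by circuits. Since $(1-q)(1-\rho)=\rho$, the change in expected output is
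\[
\rho\,E\big[\{2\chi(x_i)-1\}\{T_1(x_i)-T_0(x_i)\}\big].
\]
This is negligible by Hypothesis H. There are polynomially many steps, so the claim follows. Taking $q=0$ shows in particular that $(\chi_i)$ is indistinguishable from a sequence of fair bits.

(ii) Fix an integer $0\le d\le n$, take $q=d/N_0$, and let $\mathcal E$ be the event that exactly $d$ items are open. Up to a negligible error, $\pr(\mathcal E)$ is the probability that a $\operatorname{Bin}(2N_0,q/2)$ variable equals its mean, which is at least $1/(2N_0+1)$. By (i), for any test $T$ of the view,
\[
E\{T\,1_{\mathcal E}\,1_{N(z)=N}\}=p_N\,E(T\,1_{\mathcal E})+\text{negligible},
\]
where $p_N=\pr\{\operatorname{Bin}(2N_0-d,\rho)=N-d\}$. This binomial law has mean $N_0-d$ and variance between $N_0/3$ and $N_0/2$. By Stirling's formula, $p_N$ is at least a constant times $N_0^{-1/2}$.

Taking $T=1$ shows that $N(z)=N$ has positive probability. Dividing the two equations gives
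\[
E\{T\mid\mathcal E,N(z)=N\}=E(T\mid\mathcal E)+\text{negligible}.
\]
On the left, $z$ is uniform subject to $N(z)=N$, and the open items are a uniformly chosen set of $d$ existing items. Thus a seed together with $d$ distinct draws has indistinguishable laws for $N$ and for $N_0$.

(iii) The ties among $n$ draws define a partition of $\{1,\ldots,n\}$, whose law depends only on $N$. Given a partition with $d$ classes, the draws are obtained by assigning $d$ distinct draws to the classes at random. By (ii), applied to one seed at a time, $\mathcal D(N)$ and $\mathcal D(N_0)$ are indistinguishable conditionally on any common value of the $L$ partitions.

After $d$ distinct items have appeared, the next draw is a repeat with probability $d/N$, and the repeated class is uniform. The Kullback--Leibler divergence between this step for $N_0$ and for $N$ is at most the chi-squared divergence,
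\[
\frac{d(N-N_0)^2}{N_0^2(N-d)}\le\frac{2d}{N_0^2}.
\]
The total over all draws and seeds is at most $Ln^2/N_0^2=O(k^{-1/20})$. Pinsker's inequality completes the proof.
\end{proof}

The lemma hides a change of order $LN_0^{-1/2}\asymp k^{0.55}n^{-1/2}$ in the logarithm of the product of the $L$ counts. We shall need to hide a change only slightly larger than $k^{1/2}n^{-1/2}$.

\section{A sine model containing a hidden count}
\label{sec:model}

We encode the counts in a signed graph, and then replace each node by a block of angles with two stable states. The use of such blocks as logical variables goes back to \citet{Sly10}; see also \citet{GKK24}. Here the encoding must preserve the counts up to a negligible relative error. This is achieved by long paths and a symmetric form of gate. Put
\[
R=\lceil k^{1/5}\rceil,\qquad J=k^{0.02},\qquad\delta=k^{-0.08},
\]
and write $y=y_\beta$, $\gamma=\gamma_\beta$, $\nu=\nu_\beta$.

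\subsection{The graph}

Take seeds $z_1,\ldots,z_L$. Module $h$ is a Boolean circuit with input $(i,w)$ and a \emph{phase} $\pm1$. In phase $-1$ it accepts if $\Ver\{x_i(z_h),w\}=1$. In phase $+1$ it accepts if $i\le N_0$ and $w=0$. The numbers of accepted inputs are $N(z_h)$ and $N_0$ respectively. The bits of $z_h$ enter as constants, and the size of the module is at most a fixed power of $l$.

Give the module a node, carrying a sign, for each input bit and each gate, and two further nodes $p_h,q_h$ called \emph{anchors}. A sign represents ``true'' when it equals the sign of $p_h$, and the phase is the product of the anchor signs. A \emph{literal} is plus or minus the sign of a node, so constants and negations are literals.

Every AND or OR gate is a majority gate with one constant argument. A sign $\sigma$ is the majority of $\sigma_1,\sigma_2,\sigma_3$ if and only if none of the triples
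\[
(\sigma_1,\sigma_2,-\sigma),\quad(\sigma_1,\sigma_3,-\sigma),\quad(\sigma_2,\sigma_3,-\sigma)
\]
is constant. For each such triple add three \emph{corner} nodes, joined in a triangle with couplings $-J$. Tie each corner to its literal by a \emph{wire}. This is a path with $l$ interior nodes and couplings $J$, except that the first coupling is $-J$ if the literal is negated. Further wires tie the output literal to $p_h$, and tie $p_h$ to $p_{h-1}$ and $q_h$ to $q_{h-1}$ $(h=1,\ldots,L)$. The two extra nodes $p=p_0$ and $q=q_0$ are the \emph{sensors}.

Call a node \emph{principal} if it is not inside a wire. Choose $c$ so small that, for large $k$, each module has at most $k^{0.01}$ principal nodes and at most $k^{0.01}$ wires, and $l\le k^{0.01}$. The seeds affect only the signs of the couplings $J_{uv}$.

A \emph{solution} is an assignment of signs to the principal nodes such that the ends of every wire agree or disagree as prescribed, and no triangle is constant. A solution is specified by the two sensor signs and one accepted input for each module. All modules have the same phase $\varepsilon$, the product of the sensor signs.

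\subsection{The blocks}

Replace each node other than the sensors by $R$ angles. This uses $O(k^{0.97})$ angles. Give each sensor $K\sim k/2$ of the others; if one angle is left over, it is uniform and independent of the rest. Let $R_u$ be the size of block $u$.

The parameter $\pi_0$ has all $\kappa_r=0$. It has $\lambda_{rj}=\beta/R_u$ within block $u$, and $\lambda_{rj}=J_{uv}/(R_uR_v)$ between adjacent blocks. The unit vector $\xi$ has entry $1/K$ for every pair with one angle in each sensor, and zeros elsewhere. For $0\le\theta\le\Theta=(nK)^{-1/2}\log k$, the width of $\pi_0+\theta\xi$ is at most $\beta+o(1)$.

Let $S_u$ be the average of the sines in block $u$, with sign $\sigma_u$ and modulus $Y_u$. The \emph{folded} angles of the block are the $\sigma_u\phi_r$. Let $F_R$ be the law of an isolated block of size $R$. Under $F_R$ the sign is fair and independent of the folded angles. With respect to the product of these laws, the model has density proportional to
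\begin{equation}\label{eq:model}
\exp\Big(\sum_{uv}J_{uv}S_uS_v+\theta KS_pS_q\Big),
\end{equation}
where the sum is over edges. The next lemma is of the type proved by \citet{EN78}; a proof is included in the Appendix.

\begin{lem}\label{lem:block}
Under $F_R$ the following hold, with constants $C,C'>0$ depending only on $\beta$.
\begin{itemize}
\item[(a)] $\pr(|Y-y|>x)\le C\exp(-C'Rx^2)$ for all $x>0$.
\item[(b)] $\limsup_{R\to\infty}R\,E(Y-y)^2\le\nu$.
\item[(c)] The block average of a continuous function of the folded angle converges in probability to its mean under the density proportional to $\exp(\beta y\sin\phi)$.
\end{itemize}
\end{lem}

Let $F_R^+$ be the law of the folded angles given that $Y$ lies in the window $[y-\delta,y+\delta]$. For $x,x'$ in the window define the wire kernel
\[
H(x,x')=E\exp\{J(xY_1+Y_1Y_2+\cdots+Y_lx')\},
\]
where the $Y_j$ come from independent blocks with law $F_R^+$.

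By the theorem of \citet{Bir57}, a positive kernel with cross-ratios at most $e^\Lambda$ contracts the oscillation of the log ratio of two positive functions by the factor $\tanh(\Lambda/4)$. For the kernel $e^{Jxx'}$ on the window, $\Lambda=4J\delta^2\to0$. Hence the cross-ratios of $H$ are $1+O(2^{-l})$, and
\begin{equation}\label{eq:wire}
H(x,x')=\{1+O(2^{-l})\}\psi(x)\psi(x'),\qquad\psi(x)=H(x,y)/H(y,y)^{1/2}.
\end{equation}
The oscillation of $\log\psi$ is at most $2J\delta\to0$. Define
\[
Z(\theta)=E\{\psi(Y_p)\psi(Y_q)\exp(\theta KY_pY_q)\},
\]
where the expectation is under $F_K^+\times F_K^+$.

\subsection{A reduced description}

\begin{lem}\label{lem:reduced}
Suppose that every seed has $N(z_h)=N\in[N_0,N_0+N_0^{1/2}]$, and $0\le\theta\le\Theta$. Uniformly in these choices, the model is within negligible total variation distance of the following law.
\begin{itemize}
\item[(a)] The phase $\varepsilon$ has odds $(N_0/N)^LZ(\theta)/Z(-\theta)$ in favour of $+1$, and $\sigma_p$ is an independent fair sign.
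\item[(b)] Given these, the folded sensor angles have density $\psi(Y_p)\psi(Y_q)e^{\varepsilon\theta KY_pY_q}/Z(\varepsilon\theta)$ with respect to $F_K^+\times F_K^+$.
\item[(c)] Independently of (b), each module receives an independent, uniformly chosen accepted input. This determines a solution, and the signs inside each wire follow its couplings.
\item[(d)] The folded angles of the remaining principal nodes are independent of the sensors, and independent between nodes except within triangles. Their law depends on the signs only through which two corners of each triangle agree. Given the principal nodes, the folded angles inside different wires are independent, with laws depending only on the values of $Y$ at the two ends. None of the laws in (d) involves $\theta$ or the seeds.
\end{itemize}
\end{lem}

\begin{proof}
Given all other blocks, block $u$ has density at most $\exp(3k^{0.03})$ with respect to $F_{R_u}$. Since $R_u\delta^2\ge k^{0.04}$, Lemma \ref{lem:block}(a) shows that all the $Y_u$ lie in the window, except with negligible probability. Condition on this event.

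Call an edge \emph{frustrated} if $J_{uv}\sigma_u\sigma_v<0$. Changing an edge from unfrustrated to frustrated multiplies (\ref{eq:model}) by at most $\eta=\exp(-Jy^2)$, for large $k$. Sum over the signs and integrate over the angles inside a wire. If its ends are as prescribed, the pattern with no frustrated edge contributes $H$. All other patterns together, whatever the end signs, contribute at most $\eta_1H$, where $\eta_1=2(l+1)\eta$.

Now use (\ref{eq:wire}) on every wire, at a negligible total relative cost. The integral over the principal blocks then factorizes.
\begin{itemize}
\item The sensors contribute $Z(\sigma_p\sigma_q\theta)$.
\item Any other node that is not a corner contributes a factor independent of the signs.
\item A nonconstant triangle has exactly one frustrated edge. Each corner carries one factor $\psi$, so by symmetry the contribution is the same for the three choices of that edge. A constant triangle contributes at most $\eta^2$ times as much.
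\end{itemize}
So, up to a common factor and a negligible relative error, a solution has weight $Z(\varepsilon\theta)$. An assignment that violates $j$ wires or triangles has weight at most $Z(\sigma_p\sigma_q\theta)\eta_1^j$.

Fix the anchor signs and sum over the other signs in one module. The result is $N$ or $N_0$, with an error at most $2^{k^{0.01}}\eta_1$, which is negligible. Both $(N/N_0)^L$ and $Z(\theta)/Z(-\theta)$ are bounded, since $LN_0^{-1/2}\to0$ and $K\Theta\to0$. Hence the assignments that violate a wire between anchors have relative weight $O(L\eta_1)$, which is also negligible.

What remains consists of the solutions, with no frustrated edge in any wire. There are $2N_0^L$ solutions with $\varepsilon=+1$ and $2N^L$ with $\varepsilon=-1$. Statements (a)--(d) now follow from the factorization.
\end{proof}

\section{Efficiency study for the constructed model}
\label{sec:study}

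\subsection{Proof of Theorem \ref{th:cr}}

For $0\le\theta\le\Theta$, let $N(\theta)$ be the integer nearest to $N_0\{Z(\theta)/Z(-\theta)\}^{1/L}$. Since $1\le Z(\theta)/Z(-\theta)\le e^{2K\theta}$,
\[
0\le N(\theta)-N_0=O(1+N_0K\Theta/L)=O(N_0^{1/2}k^{-1/20}\log k).
\]
So Lemmas \ref{lem:count} and \ref{lem:reduced} apply. Let $\mathcal F_k$ consist of the pairs $(\pi_0,\theta)$ in which every seed has count $N(\theta)$. The odds in Lemma \ref{lem:reduced}(a) are then $1+O(L/N_0)$. Also $\xi^Tt=K\varepsilon Y_pY_q$, with $Y_p$ and $Y_q$ in the window. Its variance is therefore asymptotic to $K^2y^4$, which proves (a).

For (b), let $P_\theta$ be the joint law of $\pi_0$ and the $n$ observations when the seeds are independent and uniform subject to $N(z_h)=N(\theta)$. Replace the law of the observations by the law in Lemma \ref{lem:reduced}, and make the $n$ phases fair. The cost in total variation is $O(n^{1/2}L/N_0)=O(k^{-1/2})$.

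The resulting data can be assembled by a circuit from a sample of $\mathcal D\{N(\theta)\}$ and an independent auxiliary input. For each observation, the auxiliary input contains
\begin{itemize}
\item the phase, $\sigma_p$, and the module inputs to be used if the phase is $+1$;
\item the folded angles of all principal nodes except corners;
\item three versions of the folded angles of each triangle, one for each agreeing pair;
\item the folded angles inside each wire, in three corresponding versions if the wire ends at a corner. No wire has corners at both ends.
\end{itemize}
The law of this input depends on $\theta$ but not on the seeds or the draws. In phase $-1$ the circuit takes the module inputs from the draws. It then computes the solution, selects the appropriate versions and applies the signs. It also writes down $\pi_0$ from the seeds.

Let $P_\theta'$ be the law obtained by giving the same circuit a sample of $\mathcal D(N_0)$ instead. By Lemma \ref{lem:count}, the expectations of any test under $P_\theta$ and $P'_\theta$ differ by $O(k^{-1/40})$, uniformly in $\theta$. We may assume that $\hat\theta\in[0,\Theta]$, since truncation reduces the error. Taking $(\hat\theta-\theta)^2/\Theta^2$ as the test gives
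\begin{equation}\label{eq:transfer}
E_{P_\theta}(\hat\theta-\theta)^2\ge E_{P'_\theta}(\hat\theta-\theta)^2-o\{1/(nk)\}.
\end{equation}

Under $P_\theta'$, the parameter affects the data only through $n$ independent copies of a fair phase and the folded sensor angles of Lemma \ref{lem:reduced}(b). Given the phase, these form an exponential family with information $K^2\var(Y_pY_q)$. Their density with respect to the folded version of $F_K\times F_K$ is at most $1+o(1)$. By Lemma \ref{lem:block}(b), the information per observation is therefore at most
\[
\{1+o(1)\}\,2Ky^2\nu=\{1+o(1)\}\,ky^2\nu .
\]
The van Trees inequality bounds the Bayes risk below by the reciprocal of the mean information in the data plus the information in the prior \citep{GL95}. The squared-sine prior on $[0,\Theta]$ has information less than $40/\Theta^2=o(nk)$. Hence
\[
\sup_\theta E_{P_\theta'}(\hat\theta-\theta)^2\ge\frac{1-o(1)}{nky^2\nu}.
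\]
The left side of (\ref{eq:transfer}) is an average of mean squared errors over members of $\mathcal F_k$, so (b) follows. \qed

\subsection{Proof of Theorem \ref{th:main}}

The Appendix shows that, for $n\ge k^{20}$, the mean squared error matrices of score matching and maximum likelihood, multiplied by $n$, are within $o(k^{-2})$ of $\Omega$ and $\FI^{-1}$ in operator norm. The eigenvalues of $\FI$ are at most $m\le k^2$. Parts (a) and (b) therefore follow from Theorem \ref{th:sme}.

For (c), let $\hat\pi$ be a polynomial-time estimator with worst-case efficiency $e_k$, and fix $\beta\in(2,B)$. Take $\mathcal F_k$ for the sample size $n+\lceil n/k\rceil$. Compute $\hat\pi$ from $n$ observations, and let $\hat\FI$ be the sample covariance matrix of $t$ from the others. By Hoeffding's inequality and Theorem \ref{th:sme}(a),
\[
\{1-o(1)\}\FI\le\hat\FI\le\{1+o(1)\}\FI
\]
except with negligible probability. Let $\hat\theta$ be $\xi^T\hat\FI(\hat\pi-\pi_0)/(\xi^T\hat\FI\xi)$, truncated to $[0,1]$. Before truncation its error is $\xi^T\hat\FI(\hat\pi-\pi)/(\xi^T\hat\FI\xi)$. Thus, when $\hat\FI$ satisfies the last display,
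\[
nE\{(\hat\theta-\theta)^2\mid\hat\FI\}\le\frac{\xi^T\hat\FI\FI^{-1}\hat\FI\xi}{e_k(\xi^T\hat\FI\xi)^2}\le\frac{1+o(1)}{e_k\,\xi^T\FI\xi}.
\]
Theorem \ref{th:cr} now gives $\limsup ke_k\le4\nu_\beta/y_\beta^2$. Let $\beta$ increase to $B$. \qed

\subsection{Moderate concentration}

On $\mathcal F_k$ the variance of score matching for the single parameter $\theta$ can be found explicitly. Let $T=\xi^Tt=KS_pS_q$. For an angle in sensor $p$ we have $\partial_rT=c_rS_q$ and $\sum_j\lambda_{rj}s_j=\beta S_p+o(1)$, and similarly for $q$. By Lemmas \ref{lem:block}(c) and \ref{lem:reduced}(b), the sensor averages of $c_r^2$ and $s_rc_r^2$, after folding, converge to $1/\beta$ and $(\beta-2)/(\beta^2y)$.

It follows that $W_\xi\sim2Ky^2/\beta$. The two terms of (\ref{eq:ibp}) with $X=\nabla T$, divided by $2Ky^2$, converge to $1-1/\beta$ and $1-3/\beta$. So the asymptotic variance of score matching is
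\[
V_\xi/W_\xi^2\sim2\beta(\beta-2)/(ky^2).
\]
The ratio of the bound in Theorem \ref{th:cr}(b) to this variance tends to
\[
\frac{1-\gamma_\beta}{2\gamma_\beta(\beta-2)} .
\]
This is about $0.82$ at $\beta=4$ and $0.99$ at $\beta=10$. On these models, therefore, little can be gained over score matching in polynomial time even at moderate concentration.

\section{Discussion}

The suggestion that score matching is nearly efficient under high concentration depends on the standard of comparison. Against maximum likelihood it fails in the worst case, by a factor of about $kB^2/2$. Against the estimators that can be computed in polynomial time it is correct, in the minimax sense of Theorem \ref{th:main}. The bound in part (c) covers composite likelihood, saddlepoint approximations and Monte Carlo likelihood, whenever they run in polynomial time.

The loss is confined to a small proportion of directions. Since $\tr(\FI)\le m$, Theorem \ref{th:sme}(a) gives $\tr(\FI\Omega)\le8(B+2)^4m$, whereas the corresponding trace for maximum likelihood is $m$. Thus the asymptotic Kullback--Leibler risk of score matching is within a factor of the optimum that does not depend on $k$. This helps to explain its good performance in examples.

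The results have several limitations. The lower bounds depend on Hypothesis H and concern the worst case. The models that attain them are artificial and need very large $k$. They do not apply when $k$ is fixed and $n\to\infty$, since numerical integration then takes polynomial time. The exponent 20 has not been optimized, and the centring parameters have been treated as known. The case $B=2$, and the exact minimax constant for fixed $B>2$, remain open.

\section{Appendix}

\subsection*{Proof of Lemma \ref{lem:block}}

Let $F_R'$ have density proportional to $\exp(\beta RS^2/2)$. Then $dF_R/dF_R'$ is proportional to $\exp\{-\beta\sum s_r^2/(2R)\}$, and is bounded by $e^{\beta/2}$.

The Gaussian integral represents $F_R'$ as a mixture. A latent variable $x$ has density proportional to $e^{-Rg(x)}$, where $g(x)=\beta x^2/2-\log I_0(\beta x)$. Given $x$, the angles are independent with density proportional to $\exp(\beta x\sin\phi)$. So $S$ has conditional mean $A_1(\beta x)$ and conditional variance $A_1'(\beta x)/R$.

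The only minima of $g$ are $\pm y$, where $g''=\beta(1-\gamma)>0$, and $g$ grows quadratically. Hence $g(x)-g(y)$ is at least a positive constant times $(|x|-y)^2$. Laplace's method gives a sub-Gaussian tail bound for $R^{1/2}(|x|-y)$, and
\[
R\,E(|x|-y)^2\to1/\{\beta(1-\gamma)\}.
\]
Hoeffding's inequality and the law of large numbers, applied given $x$, now prove (a) and (c) under $F_R'$. They hold under $F_R$ because the density ratio is bounded.

For (b), use $|Y-y|\le|S-y\operatorname{sign}x|$ and condition on $x$. Under $F_R'$ this gives
\[
\limsup R\,E(Y-y)^2\le\frac\gamma\beta+\frac{\gamma^2}{\beta(1-\gamma)}=\nu .
\]
By (c), $dF_R/dF_R'$ tends to 1 in probability, and by (a), $R(Y-y)^2$ is uniformly integrable. So the same bound holds under $F_R$.

\subsection*{Proof of Theorem \ref{th:sme}(c)}

The covariance matrix of a von Mises unit vector has eigenvalues $A_1'(\rho)$ and $A_1(\rho)/\rho$, both at most $1/2$. The conditional law of $s_r$ given the other sines is an exponential family with natural parameter $\sum_j\lambda_{rj}s_j$. Its members are stochastically ordered, so the $L^1$ Wasserstein distance between two of them is the difference of their means. Changing $s_j$ by $x$ therefore moves this law by at most $|\lambda_{rj}x|/2$.

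If such Wasserstein coefficients form a matrix of spectral radius $\varrho<1$, then every square-integrable function $f$ of the variables satisfies $(1-\varrho)\var(f)\le\sum_rE\var_r(f)$, where $\var_r$ is the variance given all variables but the $r$th \citep{Wu06}. Here $\varrho\le B/2$. Apply this to $f=E(T\mid s_1,\ldots,s_k)$.

Given the sines, the cosines are independent, and the law of $c_r$ depends only on $s_r$. With $v_r=a_r^2E\var(c_r\mid s_r)$, it follows that
\[
\var(T)=\var(f)+\sum_rv_r,\qquad E\var_r(T)=E\var_r(f)+v_r .
\]
Hence, by (\ref{eq:one}),
\[
(1-B/2)\var(T)\le\sum_rE\var_r(T)\le\frac12\sum_rE(a_r^2+h_r^2)\le\frac{bW_a}2 .
\]
So $Q\le4b^2/(2-B)\le64/(2-B)$.

\subsection*{Mean squared errors at finite sample sizes}

In this subsection the constants depend only on $B$, and $n\ge k^{20}$. Put $\epsilon=n^{-1/2}\log n$. The entries of $t$, $\St\nabla t$ and $(\nabla t_\ell^T\nabla t_{\ell'})$ are bounded by $2+2B$. By Hoeffding's inequality, all their sample averages are within $\epsilon$ of their means, except on an event whose probability is smaller than any power of $1/n$. Because the estimators are truncated, this event can be ignored.

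Off this event $\|W_n-W\|\le k^2\epsilon$, and the sample average of $\St\nabla t$ has length at most $k\epsilon$. By Theorem \ref{th:sme}(a), the error of score matching is $W^{-1}$ times this average, plus $O(k^3\epsilon^2)$.

The log normalizing constant has Hessian $\FI$ at $\pi$, and its third derivatives in unit directions are at most $8k^3$ everywhere. It is therefore strongly convex on a ball about $\pi$ with radius of order $k^{-3}$. Since $|\bar t-Et|\le k\epsilon=o(k^{-3})$, the maximum likelihood estimator exists within $O(k\epsilon)$ of $\pi$. Its error is $\FI^{-1}(\bar t-Et)+O(k^5\epsilon^2)$.

The two leading terms have mean zero and covariance matrices $\Omega/n$ and $\FI^{-1}/n$, whose traces are $O(k^2/n)$. So in each case $n$ times the mean squared error matrix differs from its limit by $O(k^6n^{-1/2}\log^2n)=o(k^{-2})$, as required.

\end{document}
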